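\documentclass[runningheads]{llncs}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\key}{\mathsf{k}}
\newcommand{\sd}{\mathrm{SD}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mult}{\mathrm{mult}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}

\begin{document}

\title{What Can Be Computed\\ from Few Anonymous Messages?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{What Can Be Computed from Few Anonymous Messages?}
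\institute{}
\maketitle

\begin{abstract}
Suppose that $n$ parties apply the same randomized encoder to their inputs and send the resulting messages anonymously to an analyzer, who should learn $f(x_1,\dots,x_n)$ and nothing more. Ghazi et al.\ (Eurocrypt 2020) and Balle et al.\ (CCS 2020) showed that when $f$ is a sum, a constant number of messages per party gives inverse-polynomial statistical security.

We prove a converse. Over any fixed input alphabet, a function that can be securely computed with $o(\log n)$ messages per party, of any length, and with error $1/\poly(n)$ is a relabeled sum in an abelian group on all typical inputs. For predicates we obtain a complete classification: parities, disjunctions and their negations take $O(1)$ messages, and every other predicate takes $\Omega(\log n)$.

The threshold $\log n$ is optimal: the capped sum, which is not a group sum, takes $\Theta(\log n)$ messages. Moreover, polylogarithmically many messages suffice for majority and for every function of the sum that has formulas of polylogarithmic size, with perfect correctness and without party identities.
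\end{abstract}

\section{Introduction}

This paper concerns one-round secure computation in the \emph{anonymized model} of Ishai et al.~\cite{IKOS06}, also known as the \emph{shuffled model}~\cite{CSUZZ19}. We use the formulation of Ghazi, Manurangsi, Pagh and Velingker~\cite{GMPV20}. Party $i$ holds $x_i\in\cX$, and a randomized encoder, the same for all parties, turns $x_i$ into $m$ messages. The analyzer receives the multiset of all messages. A protocol computes $f:\cX^n\to\cZ$ with \emph{error} $\delta$ if on every input $\bx$ the analyzer outputs $f(\bx)$ with probability at least $1-\delta$. It is \emph{$\sigma$-secure} if inputs with the same value of $f$ give transcripts within statistical distance $2^{-\sigma}$.

The basic protocol in this model is the ``split and mix'' protocol for summation~\cite{IKOS06}. For a field of size $\poly(n)$ and $\sigma=O(\log n)$, its original analysis called for $O(\log n)$ messages per party. Ghazi et al.~\cite{GMPV20} and Balle et al.~\cite{BBGN20} discovered that $O(1)$ messages are enough. The reason is that a message hidden in a crowd of $n$ parties carries about $\log n$ bits of secrecy.

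\paragraph{Beyond summation.}
Nothing in this explanation seems specific to sums. Often one wants to reveal less than the sum, such as the winner of a vote without the tally, and Bitansky et al.~\cite{BEGI25} recently showed that anonymous messages suffice for computing arbitrary functions with statistical security. So which functions can be computed with a \emph{constant} number of messages? The lower bound of~\cite{GMPV20} offers no hint, since it is itself constant when the domain size and $2^\sigma$ are polynomial in $n$. To our knowledge, it was open whether every symmetric function of $n$ bits has such a protocol.

\subsection{Our Results}

\paragraph{Lower bounds.}
We show that below $\log n$ messages there is essentially nothing but aggregation. Let $k=|\cX|\ge2$. Call an input \emph{$\alpha$-balanced} if each symbol of $\cX$ is held by at least $\alpha n$ parties. Call two inputs \emph{$\alpha$-near} if, for each symbol, the numbers of parties holding it differ by at most $\alpha n/(4k)$.

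\begin{theorem}[Few messages force a sum]\label{th:sum}
Let $0<\alpha\le1/k$. Suppose that $f:\cX^n\to\cZ$ has a $2$-secure protocol with error $\delta$ and $m$ messages per party, where
\begin{equation}\label{eq:few}
1\le m\le\frac{\log\min\{n,1/\delta\}}{1000\log(1/\alpha)}.
\end{equation}
Then there are an abelian group $G$ of order $n^{O(k^2)}$ and a map $\varphi:\cX\to G$ such that
\[
f(\bx)=f(\bx')\iff\sum_i\varphi(x_i)=\sum_i\varphi(x_i')
\]
whenever $\bx,\bx'$ are $\alpha$-balanced and $\alpha$-near. If $k=2$, nearness is not needed.
\end{theorem}

Suppose, for example, that the inputs are independent samples from a fixed distribution of full support. For a suitable constant $\alpha$, a set of inputs of probability $1-e^{-\Omega(n)}$ is balanced and pairwise near. On this set $f$ is a relabeling of a sum, which split and mix already computes with $O(1)$ messages.

For two-valued functions we can describe $f$ on all inputs.

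\begin{theorem}[Dichotomy for predicates]\label{th:pred}
Suppose that $f:\cX^n\to\{0,1\}$ has a $2$-secure protocol satisfying~\eqref{eq:few} with $\alpha=1/k$. Then there is $\varphi:\cX\to\{0,1\}$ such that $f$ or its negation equals
\[
\varphi(x_1)\oplus\cdots\oplus\varphi(x_n)\qquad\text{or}\qquad\varphi(x_1)\vee\cdots\vee\varphi(x_n).
\]
\end{theorem}

These predicates do have protocols with $O(1)$ messages and inverse-polynomial error and security (Section~\ref{sec:splitmix}). Every other predicate over a fixed alphabet needs $\Omega(\log n)$ messages if $\delta\le n^{-\Omega(1)}$, and in particular under the perfect correctness required in~\cite{GMPV20}. It needs $\omega(1)$ messages as soon as $\delta=o(1)$. This applies to majority, to ``at least two parties hold a one'', and to ``all inputs are equal''. It also shows that revealing whether the sum is divisible by $3$ costs more than revealing the sum modulo $3$.

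Both theorems allow messages of any length, and $m$ need only bound the \emph{expected} number of messages of a party.

\paragraph{Upper bounds.}
Theorem~\ref{th:sum} cannot be extended beyond $O(\log n)$ messages.

\begin{theorem}[The threshold is $\log n$]\label{th:cap}
Let $n\ge2$, $\theta\in[n]$ and $\sigma\ge1$. The capped sum $\min\{x_1+\cdots+x_n,\theta\}$ of $n$ bits has a $\sigma$-secure protocol with error $2^{-\sigma}$ in which each party sends $O(\sigma+\log n)$ messages of $O(\sigma+\log n)$ bits.
\end{theorem}

For $\theta=\lfloor n/2\rfloor$ the capped sum identifies the weights $\theta$ and $\theta+1$ but separates $\theta-1$ from $\theta$, which no group sum does. Its message complexity at $\delta=2^{-\sigma}=1/n$ is therefore $\Theta(\log n)$.

The protocol of Theorem~\ref{th:cap} is not explicit. With somewhat more messages, an explicit protocol handles a large class of functions.

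\begin{theorem}[General functions of the sum]\label{th:general}
Let $\varphi:\cX\to\{0,\dots,2^d-1\}$ and $f(\bx)=F(\sum_i\varphi(x_i))$, where the output bits of $F$ are computed from the binary digits of its argument by Boolean formulas of total size $s$. For every $\sigma\ge1$, $f$ has a $\sigma$-secure protocol with error $0$ in which each party sends $(s+d+\sigma+\log n)^{O(1)}$ bits in total.
\end{theorem}

A histogram can be packed into one integer. Hence majority, plurality and median over a fixed alphabet can be computed with polylogarithmic communication per party and security $n^{-\omega(1)}$. Figure~\ref{fig:summary} summarizes the results.

\begin{figure}[t]
\centering
\def\arraystretch{1.3}
\begin{tabular}{|l|c|l|}
\hline
{\bf Function} & {\bf Messages per party} & {\bf Reference}\\
\hline\hline
Sum modulo $q\le\poly(n)$, parity, OR & $\Theta(1)$ & \cite{GMPV20,BBGN20}\\
\hline
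Any predicate not in Theorem~\ref{th:pred} & $\Omega(\log n)$ & Theorem~\ref{th:pred}\\
\hline
Sum of bits capped at $\lfloor n/2\rfloor$ & $\Theta(\log n)$ & Theorems~\ref{th:sum}, \ref{th:cap}\\
\hline
Majority, plurality, median & $\Omega(\log n)$ and $\log^{O(1)}n$ & Theorems~\ref{th:pred}, \ref{th:general}\\
\hline
\end{tabular}
\caption{Message complexity over a fixed input alphabet, when the error and the statistical distance are both at most $1/n$.}
\label{fig:summary}
\end{figure}

\subsection{Related Work}

\paragraph{General secure computation.}
Beimel et al.~\cite{BHNS20} compute any function in two rounds of shuffling, given an honest majority. For one round, Halevi et al.~\cite{HIKR23} introduced \emph{additive randomized encodings}, which reduce a function to summation in a large group. They characterized the two-party predicates with perfect encodings and gave a statistical encoding of the capped sum. Bitansky et al.~\cite{BEGI25} then constructed statistical encodings for all functions.

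That result covers non-symmetric functions, so its encoders depend on the party's index. Moreover, each party takes part in a summation over the entire encoding, which gives a number of messages polynomial in $n$. Theorem~\ref{th:general} shares with these works the use of a garbling party. What is new is that there are no indices and the cost is polylogarithmic.

\paragraph{Lower bounds in the shuffled model.}
Ghazi et al.~\cite{GMPV20} prove that summation over $\F_q$ needs $\Omega(1+\frac{\sigma}{\log(\sigma n)}+\frac{\log q}{\log n})$ messages. The differential privacy lower bounds of~\cite{BHNS20,CGKM21} rely on large input domains. Those of~\cite{BCJM21,CU21} assume that privacy survives when many parties drop out. We make no such assumption, and our main task is to prove that a protocol with few messages retains a little privacy when one party is removed.

\paragraph{Sketching.}
Ganguly~\cite{Gan08} and Li, Nguyen and Woodruff~\cite{LNW14} showed that turnstile streaming algorithms can be replaced by linear sketches. Theorem~\ref{th:sum} is an analogue for anonymous messages. Its last step, from a translation-invariant equivalence relation to a lattice, follows their idea.

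\subsection{The Split and Mix Protocol}\label{sec:splitmix}

In split and mix, each party sends $t$ random group elements that are uniform subject to adding up to its input. We use two known guarantees.

\begin{fact}\label{fact:mix}
Split and mix with $\nu$ parties is $\sigma$-secure in the following cases, where $c$ is an absolute constant.
\begin{enumerate}[(a)]
\item Over $\F_q$, if $t\ge c(\sigma+\log q+\log\nu)$~\cite{IKOS06}.
\item Over $\F_q$~\cite{GMPV20} or $\Z_q$~\cite{BBGN20}, if $\nu\ge c$ and $t\ge c(1+\frac{\sigma+\log q}{\log\nu})$.
\end{enumerate}
\end{fact}

The group in Theorem~\ref{th:sum} will be a product of at most $k$ cyclic groups, so (b) computes the sum there with $O(1)$ messages for fixed $k$ and $\sigma=O(\log n)$. For OR there is a folklore reduction with error $1/q$: replace each one by a uniform element of $\F_q$, and test whether the sum is zero.

\subsection{Overview of Proofs}

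\paragraph{Lower Bounds.}
The analyzer can \emph{add} a party to a transcript by running the encoder. If it could also \emph{remove} one, it could change one party's input. The relation $f(\bx)=f(\bx')$ would then be invariant under translation, which leads to a group structure. But guessing the messages of a party succeeds only with probability $n^{-O(m)}$, and this can be far below the statistical distance that the protocol allows.

Our cancellation lemma loses only $2^{-O(m)}$. Take two close transcript distributions, both containing many parties with the same input. We first add one such party. The joint law of the transcript and of \emph{one} such party's messages is then nearly the same in the two cases. Next, an entropy argument shows that the messages of \emph{two} such parties are almost independent given a hidden variable, which carries only $O(m)$ bits of additional information about either party. A sum-of-squares inequality now forces the laws for two parties to overlap, and we remove both.

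\paragraph{Upper Bounds.}
For the capped sum, a party sends the vertices of a random edge of an $m$-partite hypergraph, using a denser hypergraph for input $1$ than for input $0$. An explanation of the transcript is a perfect matching. Once $m$ is logarithmic, one more input $1$ can take the expected number of spurious explanations from very small to very large. We prove concentration by the second moment method, as~\cite{GMPV20} do for split and mix and~\cite{FJ95} do for random hypergraphs.

For general functions, parties publish field elements $\xi_1,\dots,\xi_N$ and add noise to the wires of a linear circuit for polynomial evaluation. The noise destroys every linear functional of the wires except the one given by $\prod_i(X-\xi_i)$. The second coefficient of this polynomial is $-\sum_i\xi_i$, which lets a garbler release keys that depend on the sum. The circuit has nearly linear size, so each party handles few wires. The same device counts parties exactly, and we use this to elect the garbler.

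\subsection*{Organization of the Rest of the Paper}
Section~\ref{sec:prelim} fixes notation. Theorems~\ref{th:sum} and~\ref{th:pred} are proved in Section~\ref{sec:lb}, and Theorems~\ref{th:cap} and~\ref{th:general} in Section~\ref{sec:ub}. Two elementary facts are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distributions}
All random variables have finite support and logarithms are in base $2$. Entropy and mutual information are denoted by $H$ and $I$, and statistical distance by $\sd$. The \emph{overlap} of two distributions is
\[
\ov(P,Q)=\sum_z\min\{P(z),Q(z)\}=1-\sd(P,Q).
\]
Applying the same randomized map to $P$ and $Q$ cannot decrease their overlap. We write $+$ for the union of multisets and $|T|$ for size, both with multiplicity.

\subsection{Protocols}
An encoder maps $x\in\cX$ to a random multiset $\enc(x)$. In the lower bounds we assume only that $\E|\enc(x)|\le m$ for all $x$. A \emph{histogram} is a vector $h\in\Z_{\ge0}^{\cX}$, its \emph{total} is $\sum_ah_a$, and $e_a$ is the unit vector of $a\in\cX$. Let $\cS_h$ be the distribution of the transcript when $h_a$ parties hold $a$, for each $a$. This makes sense for any total, although correctness and security are promised only for total $n$.

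If $\delta<1/2$, then $f(\bx)$ depends only on the histogram $h$ of $\bx$, and we write $f(h)$.

\begin{observation}\label{obs:basic}
(a) $\ov(\cS_{h+e_a},\cS_{h'+e_a})\ge\ov(\cS_h,\cS_{h'})$ for all $h,h',a$.
(b) If $h,h'$ have total $n$ and $\ov(\cS_h,\cS_{h'})>2\delta$, then $f(h)=f(h')$.
\end{observation}

Part (a) holds because adding $\enc(a)$ is a randomized map. For (b), if the values differ then the analyzer distinguishes the transcripts with advantage at least $1-2\delta$.

\section{Lower Bound Proofs}\label{sec:lb}

Both lower bounds follow from a statement about random multisets.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $2\le r\le n$, $m\ge1$ and $D\ge m\log(4en/r)$. Let $J_1,J_2,\dots$ be i.i.d.\ random multisets with $\E|J_1|\le m$. For $s\in\{0,1\}$ let $W^s$ be a random multiset independent of them with $\E|W^s|\le(n-r)m$, and put $T^s_j=W^s+J_1+\cdots+J_j$. If $\sd(T^0_r,T^1_r)\le1/2$, then
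\[
\ov(T^0_{r-1},T^1_{r-1})\ge2^{-47D}-2\sqrt{D/r}.
\]
\end{lemma}

We derive the two theorems in Sections~\ref{sec:tosum} and~\ref{sec:topred}, and prove the lemma in Sections~\ref{sec:entropy} and~\ref{sec:two}.

\subsection{From Cancellation to Sums}\label{sec:tosum}

Fix a $2$-secure protocol satisfying~\eqref{eq:few}, so that $\max\{\delta,1/n\}\le\alpha^{1000m}$. Let $r=\lceil\alpha n/2\rceil$.

\begin{proposition}\label{prop:remove}
Let $h,h'$ both have total $n$, or both have total $n+1$. If $h_b,h'_b\ge r$ and $\sd(\cS_h,\cS_{h'})\le1/2$, then $\ov(\cS_{h-e_b},\cS_{h'-e_b})>2\delta$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:cancel}, with $n$ or $n+1$ parties, to $J_i\sim\enc(b)$, $W^0\sim\cS_{h-re_b}$ and $W^1\sim\cS_{h'-re_b}$. Since $4e(n+1)/r\le32/\alpha\le\alpha^{-6}$, we may take $D=6m\log(1/\alpha)$. Then $r\ge\alpha^{-600m}=2^{100D}$, so $2\sqrt{D/r}\le2^{-48D}$. The overlap is at least $2^{-47D}-2^{-48D}\ge2^{-48D}=\alpha^{288m}>2\delta$.
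\end{proof}

Combining security, Proposition~\ref{prop:remove} and the two parts of Observation~\ref{obs:basic}, in this order, gives the following rule.

\begin{corollary}[Exchange rule]\label{cor:exchange}
If $f(h)=f(h')$ and $h_b,h'_b\ge r$, then $f(h-e_b+e_a)=f(h'-e_b+e_a)$ for every $a\in\cX$.
\end{corollary}

We need two facts about vectors. The first is the Steinitz lemma in the form of~\cite{GS80}. The second is proved in the appendix.

\begin{fact}\label{fact:steinitz}
Any finite family of vectors in $\mathbb{R}^k$ with sum zero and $\ell_\infty$-norms at most $\rho$ can be ordered so that all partial sums have $\ell_\infty$-norm at most $k\rho$.
\end{fact}

\begin{fact}\label{fact:finite}
Let $\Lambda\subseteq\Z^k$ be a subgroup generated by vectors in $[-n,n]^k$. There is a subgroup $\Lambda'\subseteq\Z^k$ of index $(kn)^{O(k^2)}$ with $\Lambda'\cap[-n,n]^k=\Lambda\cap[-n,n]^k$.
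\end{fact}

\begin{proof}[Proof of Theorem~\ref{th:sum}]
Let $\cH$ be the set of histograms of total $n$ with all entries at least $r$. Call $v$ a \emph{period} if $f(g)=f(g+v)$ for some $g$ with $g,g+v\in\cH$. The negative of a period is a period.

If $v$ is a period, then $f(g)=f(g+v)$ for \emph{every} $g$ with $g,g+v\in\cH$. Indeed, these $g$ are the histograms of total $n$ with $g_a\ge r+\max\{0,-v_a\}$ for all $a$. This set is connected under the moves $g\mapsto g-e_b+e_a$, and each move preserves the equality by the exchange rule.

Let $\rho=\alpha n/(4k)$, and let $\Lambda$ be generated by the periods of $\ell_\infty$-norm at most $\rho$. Let $h,h'$ be $\alpha$-balanced and $\alpha$-near. If $f(h)=f(h')$, then $h'-h$ is one of the generators.

Conversely, suppose that $h'-h\in\Lambda$, and write it as a sum of generators. Apply Fact~\ref{fact:steinitz} to these generators together with $h-h'$, and rotate the order cyclically so that $h-h'$ comes last. The partial sums now have norm at most $2k\rho=\alpha n/2$. Adding the generators to $h$ one at a time therefore gives a path to $h'$ inside $\cH$. Along this path $f$ is constant.

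Thus $f(h)=f(h')$ if and only if $h'-h\in\Lambda$. Take $G=\Z^{\cX}/\Lambda'$ with $\Lambda'$ from Fact~\ref{fact:finite}, and $\varphi(a)=e_a+\Lambda'$. Since $k\le n$, the order of $G$ is $n^{O(k^2)}$.

For $\cX=\{0,1\}$, identify $\cH$ with the interval of weights $[r,n-r]$. Let $q$ be the least positive period, or $n+1$ if there is none. Weights in the interval that are congruent modulo $q$ have the same value. If two incongruent weights had the same value, moving one toward the other in steps of $q$ would give a smaller positive period. So $G=\Z_q$ works on all of $\cH$.
\end{proof}

\subsection{Classification of Predicates}\label{sec:topred}

\begin{proof}[Proof of Theorem~\ref{th:pred}]
Here $r=\lceil n/(2k)\rceil$, and $n\ge k(r+2)$ by~\eqref{eq:few}. Let $R_b$ be the set of histograms of total $n$ with $h_b\ge r+1$. These regions cover all histograms of total $n$.

\emph{One region.} Suppose that $f$ is not constant on $R_b$. By the exchange rule, for each $a\ne b$ there is a map $\tau_a:\{0,1\}\to\{0,1\}$ with $f(h-e_b+e_a)=\tau_a(f(h))$ whenever $h_b\ge r$. Making two exchanges in either order, from points of $R_b$ with either value of $f$, shows that these maps commute. Also,
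\[
f(h)=\Big(\prod_{a\ne b}\tau_a^{h_a}\Big)\big(f(ne_b)\big)\qquad\text{for }h\in R_b.
\]
The non-identity maps on $\{0,1\}$ are negation and the two constants, and no two of them commute. So all non-identity $\tau_a$ are equal. Let $Y_b=\{b\}\cup\{a:\tau_a=\mathrm{id}\}$, which is a proper subset of $\cX$. On $R_b$ one of the following holds.
\begin{enumerate}[I.]
\item $f(h)=f(ne_b)+\sum_{a\notin Y_b}h_a \bmod 2$.
\item There is a bit $c_b$ such that $f(h)\ne c_b$ if and only if $\supp h\subseteq Y_b$.
\end{enumerate}
If $f$ is constant on $R_b$, we regard the region as having type II with $Y_b=\emptyset$.

\emph{Gluing the regions.} Fix $h^\circ$ with all entries at least $r+2$. It lies in every region, and so do its neighbors $h^\circ-e_a+e_{a'}$. On these points $f$ is non-constant if some region has type I, and equals $c_b$ if $R_b$ has type II. So all regions have the same type.

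In type I, the affine formulas of the different regions agree at $h^\circ$ and its neighbors, and hence on all histograms of total $n$. So $f$ is a parity or its negation.

In type II, all $c_b$ equal one bit $c$. Suppose that $a\in Y_b$, and take $h$ with support $Y_b$ and all nonzero entries at least $r+1$. Then $f(h)\ne c$ and $h\in R_a$, so $Y_b\subseteq Y_a$. In particular $b\in Y_a$, and by symmetry $Y_a=Y_b$. Hence any two nonempty sets $Y_b$ are equal or disjoint. If all are empty, $f$ is constant. If the nonempty ones all equal $Y$, then $f(h)\ne c$ exactly when $\supp h\subseteq Y$, so $f$ is a disjunction or its negation.

\emph{The remaining case.} Suppose that $Y_a$ and $Y_b$ are nonempty and disjoint. Write $[i,j]$ for $ie_a+je_b$. Then $f$ equals $1-c$ at $[0,n]$ and $[n,0]$, and equals $c$ at $[n-1,1]$, $[1,n-1]$ and $[2,n-2]$. Add $e_b$ to the pair $[0,n],[n,0]$, and add $e_a$ to the pair $[n-1,1],[1,n-1]$. Security and Observation~\ref{obs:basic}(a) give
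\[
\sd(\cS_{[0,n+1]},\cS_{[n,1]})\le\tfrac14,\qquad\sd(\cS_{[n,1]},\cS_{[2,n-1]})\le\tfrac14.
\]
So Proposition~\ref{prop:remove} applies to $[0,n+1]$ and $[2,n-1]$. With Observation~\ref{obs:basic}(b) it gives $f([0,n])=f([2,n-2])$, a contradiction.
\end{proof}

\subsection{Making Two Parties Conditionally Independent}\label{sec:entropy}

We turn to Lemma~\ref{lem:cancel}. In this subsection $s$ is fixed and omitted. The next proof uses two familiar ideas: the entropy increments of a random walk decrease~\cite{KV83}, and conditioning removes correlations, as in correlation rounding and information-theoretic de Finetti theorems~\cite{RT12,BH17,BGK23}. The additional point is that the first bound below is $D$, which is $O(m)$ when $r=\Omega(n)$. The trivial bound is of order $m\log n$ and would be useless.

\begin{lemma}\label{lem:pin}
There is $j\in\{2,\dots,r+1\}$ such that
\[
I(J_1;T_j\mid T_{r+1})\le D\qquad\text{and}\qquad I(J_1;J_2\mid T_j)\le2D/r.
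\]
\end{lemma}

\begin{proof}
Let $\Delta(j)=H(T_j)-H(T_{j-1})$. Since $T_j-J_1$ is independent of $J_1$ and distributed as $T_{j-1}$, we have $\Delta(j)=I(J_1;T_j)$. For $1\le j\le j'$, the sequence $J_1,T_j,T_{j'}$ is a Markov chain, so
\begin{equation}\label{eq:mono}
\Delta(j)-\Delta(j')=I(J_1;T_j\mid T_{j'})\ge0.
\end{equation}
For $j\ge2$ we have $H(J_1\mid T_j,J_2)=H(J_1\mid T_{j-1})$, so
\begin{equation}\label{eq:second}
\Delta(j-1)-\Delta(j)=I(J_1;J_2\mid T_j).
\end{equation}

Let $a=\lceil r/2\rceil$ and $V=J_1+\cdots+J_a$. As $\Delta$ is non-increasing,
\begin{align*}
I(V;T_a)&=H(T_a)-H(T_0)\ge a\Delta(a),\\
I(V;T_{r+a})&=H(T_{r+a})-H(T_r)\le a\Delta(r+1).
\end{align*}
Subtracting, and using $I(V;T_a)\le H(V)$, gives $a(\Delta(a)-\Delta(r+1))\le H(V\mid T_{r+a})$.

Now $V$ is a sub-multiset of $T_{r+a}$. For any multiset $T$ and $p\in(0,1)$, the weights $p^{|v|}(1-p)^{|T|-|v|}$ of the sub-multisets $v$ of $T$ add up to at most $1$. Gibbs' inequality with $p=a/(n+a)$ therefore yields
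\begin{align*}
H(V\mid T_{r+a})&\le\E|V|\cdot\log\frac1p+\E|T_{r+a}-V|\cdot\log\frac1{1-p}\\
&\le am\log\frac{n+a}a+nm\log\Big(1+\frac an\Big)\le am\log\frac{e(n+a)}a\le aD.
\end{align*}
Thus $\Delta(a)-\Delta(r+1)\le D$. This difference is the sum of the terms~\eqref{eq:second} for $a<j\le r+1$. There are at least $r/2$ terms, so one of them is at most $2D/r$. For that $j$, \eqref{eq:mono} gives $I(J_1;T_j\mid T_{r+1})\le\Delta(a)-\Delta(r+1)\le D$.
\end{proof}

\subsection{From One Sample to Two}\label{sec:two}

\begin{lemma}\label{lem:two}
Let $P_0,P_1$ be two laws of a tuple $(U,\Theta,J,J')$. Suppose that under each of them $J,J'$ are i.i.d.\ given $(U,\Theta)$, and $I(J;\Theta\mid U)\le D$. If the two laws of $(U,J)$ have overlap at least $1/2$, then the two laws of $(U,J,J')$ have overlap at least $2^{-32D-49}$.
\end{lemma}

\begin{proof}
Under $P_s$, let $w_s(u)$ be the law of $U$, and let $\pi_s(x\mid u)$ and $p_s(x\mid u,\theta)$ be the conditional laws of $J$.

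\emph{Truncation.} The variable $\log\big(p_s(J\mid U,\Theta)/\pi_s(J\mid U)\big)$ has mean at most $D$. Its negative part has mean at most $1$, because $t\log(1/t)\le1$ on $[0,1]$. Put $L=2^{8(D+1)}$. By Markov's inequality, the variable exceeds $\log L$ with probability at most $1/8$. Let $q_s$ equal $p_s$ where $p_s\le L\pi_s$, and $0$ elsewhere. Define
\[
\nu_s(x\mid u)=\E_\theta q_s(x\mid u,\theta),\qquad
\kappa_s(x,y\mid u)=\E_\theta\big[q_s(x\mid u,\theta)\,q_s(y\mid u,\theta)\big],
\]
where $\theta$ follows the law of $\Theta$ given $U=u$ under $P_s$.

The measure $w_s\nu_s$ is the law of $(U,J)$ with mass at most $1/8$ removed. Hence $\sum_{u,x}\min\{w_0\nu_0,w_1\nu_1\}\ge1/4$. Setting $\omega(u)=\sqrt{w_0(u)w_1(u)}$ and $b(u)=\sum_x\sqrt{\nu_0(x\mid u)\nu_1(x\mid u)}$, we get
\begin{equation}\label{eq:bc}
\sum_u\omega(u)b(u)\ge\frac14,\qquad\sum_u\omega(u)\le1.
\end{equation}

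\emph{A sum of squares.} Fix $u$ with $\omega(u)>0$ and drop it from the notation. Let $\rho(x)=\sqrt{\pi_0(x)\pi_1(x)}$, so $\sum_x\rho(x)\le1$. Points with $\rho(x)=0$ contribute nothing to $b$, and we leave them out of all sums. By truncation, $\sqrt{\kappa_0(x,y)\kappa_1(x,y)}\le L^2\rho(x)\rho(y)$. With $\theta_0,\theta_1$ drawn independently from their respective conditional laws,
\begin{align*}
L^2\sum_{x,y}\sqrt{\kappa_0(x,y)\kappa_1(x,y)}
&\ge\sum_{x,y}\frac{\kappa_0(x,y)\kappa_1(x,y)}{\rho(x)\rho(y)}\\
&=\E_{\theta_0,\theta_1}\bigg[\Big(\sum_x\frac{q_0(x\mid\theta_0)q_1(x\mid\theta_1)}{\rho(x)}\Big)^2\bigg]\\
\text{(Jensen)}\quad&\ge\Big(\sum_x\frac{\nu_0(x)\nu_1(x)}{\rho(x)}\Big)^2\\
\text{(Cauchy--Schwarz)}\quad&\ge b^4.
\end{align*}

Let $K_s$ be the law of $(U,J,J')$ under $P_s$. Since $K_s\ge w_s\kappa_s$ pointwise, Jensen's inequality and~\eqref{eq:bc} give
\[
\sum\sqrt{K_0K_1}\ge L^{-2}\sum_u\omega(u)b(u)^4\ge2^{-8}L^{-2}.
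\]
Finally, $(\sum\sqrt{K_0K_1})^2\le\sum\min\{K_0,K_1\}\cdot\sum\max\{K_0,K_1\}\le2\,\ov(K_0,K_1)$. So the overlap is at least $2^{-17}L^{-4}=2^{-32D-49}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
For each $s$, let $j_s$ be given by Lemma~\ref{lem:pin}. Set $U=T^s_{r+1}$, $\Theta=T^s_{j_s}$ and $J=J_1$, and let $J'$ be a fresh sample from the law of $J_1$ given $\Theta$.

Given $\Theta$, the pair $(J_1,J_2)$ is independent of $U$ and its two marginals agree. Consequently $J,J'$ are i.i.d.\ given $(U,\Theta)$, and the relative entropy of $(U,\Theta,J_1,J_2)$ with respect to $(U,\Theta,J,J')$ equals $I(J_1;J_2\mid\Theta)\le2D/r$. By Pinsker's inequality these tuples are within statistical distance $\sqrt{D/r}$.

The multiset $U-J_1$ is distributed as $T^s_r$ and is independent of $J_1$. So the two laws of $(U,J)$ are at distance $\sd(T^0_r,T^1_r)\le1/2$, and Lemma~\ref{lem:two} applies. It follows that the two laws of $(U,J_1,J_2)$ have overlap at least $2^{-32D-49}-2\sqrt{D/r}$. The same bound holds for $U-J_1-J_2$, which is distributed as $T^s_{r-1}$. Since $D\ge\log(4e)>3.4$, we have $32D+49\le47D$.
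\end{proof}

\section{Upper Bound Proofs}\label{sec:ub}

\subsection{The Capped Sum}

We prove Theorem~\ref{th:cap}. Set
\[
\Gamma=(6n2^\sigma)^2,\quad R=\Gamma^3,\quad m=\lceil40\log\Gamma\rceil,\quad N=n2^m,\quad g=(n!)^{(m-1)/n}.
\]
For $p_0>0$ and $p_1=Rp_0$, put $\mu_j=g^n\binom njp_1^jp_0^{n-j}$, and choose $p_0$ so that $\mu_\theta=\Gamma$. Since $\mu_{j+1}/\mu_j\ge R/n\ge\Gamma^2$ and $1\le\binom n\theta R^\theta\le(2R)^n$,
\begin{equation}\label{eq:mu}
\mu_j\le1/\Gamma\ \ (j<\theta),\qquad\mu_j\ge\Gamma\ \ (j\ge\theta),\qquad 1/(2R)\le gp_0\le\Gamma.
\end{equation}
In particular $p_0+p_1\le2R\Gamma/g\le1$, as $g\ge2^{(m-1)/2}$.

An \emph{edge} is a tuple $y\in[N]^m$, viewed as the set of messages $\{(1,y_1),\dots,(m,y_m)\}$. A random coloring $\chi$ independently gives each edge color $0$ with probability $p_0$, color $1$ with probability $p_1$, and no color otherwise. We will fix $\chi$ at the end.

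A party with input $x$ sends a uniformly random edge of color $x$, or a fixed edge if there is none. For a transcript $T$, let $Z_j$ be the number of partitions of $T$ into $j$ edges of color $1$ and $n-j$ edges of color $0$. The analyzer outputs the least $j<\theta$ with $Z_j>0$, and outputs $\theta$ if there is no such $j$.

Fix an input $\bx$ of weight $w$. In the \emph{planted experiment}, the parties' edges $Y_1,\dots,Y_n$ are uniformly random disjoint edges, $Y_i$ gets color $x_i$, and all other edges are colored at random as above.

\begin{lemma}\label{lem:planted}
The real and planted laws of $(\chi,Y_1,\dots,Y_n)$ are within distance $3/\Gamma$.
\end{lemma}

\begin{proof}
Let $M_x$ be the number of edges of color $x$. On the support of the planted law, the ratio of real to planted probability is
\[
\Big(\frac{N(N-1)\cdots(N-n+1)}{N^n}\Big)^m\cdot\prod_i\frac{p_{x_i}N^m}{M_{x_i}}.
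\]
The first factor is at least $1-mn^2/N\ge1-1/\Gamma$. In the planted experiment, $M_x$ is dominated by $n$ plus a binomial variable of mean $p_xN^m\ge N^m/(2Rg)\ge\Gamma^6$. By Chebyshev's inequality, except with probability $2\Gamma^{-2}\le1/\Gamma$, both colors satisfy $M_x\le(1+2\Gamma^{-2})p_xN^m$. The second factor is then at least $1-2n\Gamma^{-2}\ge1-1/\Gamma$.
\end{proof}

The next inequality is proved in the appendix.

\begin{fact}\label{fact:factorial}
For $n\ge2$ and $0\le s\le n$, we have $s!\le(n!)^{s/n}\,2^{-\min\{s,n-s\}/4}$.
\end{fact}

\begin{lemma}\label{lem:moment}
In the planted experiment, $\E Z_j\le\mathbf{1}[j=w]+1/\Gamma+(1+1/\Gamma)\mu_j$.
\end{lemma}

\begin{proof}
Let $\eta=2nR\Gamma\,2^{-(m-1)/4}$, and note that $\eta\le1/(2\Gamma)$. The number of partitions of $T$ into edges, exactly $s$ of which are not planted, is at most
\[
\binom ns(s!)^{m-1}\le g^s\big(n\,2^{-(m-1)/4}\big)^{\min\{s,n-s\}}.
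\]
The case $s=0$ contributes $\mathbf{1}[j=w]$.

For $1\le s\le n/2$, the new edges are all colored with probability $(p_0+p_1)^s\le(2R\Gamma/g)^s$. The contribution is at most $\eta^s$.

For $s>n/2$, let $t=n-s$. Without planting, a partition would be counted in $Z_j$ with probability $\mu_jg^{-n}$. Planting conditions on the colors of $t$ of its edges, an event of probability at least $p_0^t$. By~\eqref{eq:mu}, the contribution is at most $\mu_j\big(n2^{-(m-1)/4}/(gp_0)\big)^t\le\mu_j\eta^t$. Summing over $s\ge1$ in the previous case and over $t\ge0$ in this one completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cap}]
In the planted experiment $Z_w\ge1$, so the analyzer errs only if $Z_j>0$ for some $j<\min\{w,\theta\}$. By Lemma~\ref{lem:moment} and~\eqref{eq:mu}, this has probability at most $3n/\Gamma$. The real error, averaged over $\chi$, is thus at most $3(n+1)/\Gamma\le\Gamma^{-1/2}$.

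Let $Q$ be the law of $(\chi,T)$ in which $T$ is a union of $n$ random disjoint edges, independent of $\chi$. The planted law of $(\chi,T)$ has density
\[
\frac{Z_w\,w!\,(n-w)!}{(n!)^m\,p_1^wp_0^{n-w}}=\frac{Z_w}{\mu_w}
\]
with respect to $Q$. The variance of this density under $Q$ is $\E_{\text{planted}}[Z_w]/\mu_w-1$, which for $w\ge\theta$ is at most $3/\Gamma$. So for $w\ge\theta$ the planted law is within distance $\Gamma^{-1/2}$ of $Q$.

By Lemma~\ref{lem:planted}, the real laws of $(\chi,T)$ for weights $w\ge\theta$ and $\theta$ are within $2\Gamma^{-1/2}+6/\Gamma\le3\Gamma^{-1/2}$. They have the same marginal on $\chi$, so this also bounds the average over $\chi$ of the distance between the transcripts.

Add up these errors and distances over all $w$. Some $\chi$ makes the total at most $4(n+1)\Gamma^{-1/2}\le2^{-\sigma}$, and we fix it. Inputs of weight at least $\theta$ then have $2^{-\sigma}$-close transcripts. Inputs with the same output below $\theta$ have the same weight, and so have identically distributed transcripts. Both $m$ and the message length are $O(\sigma+\log n)$.
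\end{proof}

\subsection{General Functions of the Sum}

We prove Theorem~\ref{th:general}. Let $\lambda=\lceil C(s+d+\sigma+\log n)\rceil$ for a sufficiently large constant $C$. Call a quantity \emph{small} if it is $\lambda^{O(1)}$ and \emph{negligible} if it is at most $\lambda^{O(1)}2^{-\lambda/2}$. The implied constants will not depend on $C$, so the negligible error of our final simulation is below $2^{-\sigma-1}$.

Let each party play $2\lambda$ parties, the additional ones contributing $0$ to the sum. After renaming $n$, we may assume $2\lambda\le n\le2^{\lambda/10}$. The sum $S=\sum_i\varphi(x_i)$ is less than $2^{\lambda/10}$. Messages carry tags naming the subprotocol they belong to.

We use two standard tools. A \emph{linear circuit} has gates of the form $v=c_1u_1+c_2u_2$ with constants $c_1,c_2$.

\begin{fact}[Multipoint evaluation~{\cite[Ch.~10]{GG13}},~\cite{CK91}]\label{fact:eval}
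Over any field, the values of a polynomial of degree at most $N$ on a fixed set $E$ can be computed from its coefficients by a linear circuit of size $(N+|E|)\log^{O(1)}(N+|E|)$.
\end{fact}

\begin{fact}[Garbling~\cite{Kil88,FKN94,IK02}]\label{fact:garble}
Let $\Phi$ be a function of $l$ bits with formulas of total size $s'$. There is a distribution of keys $(\key_{i,0},\key_{i,1})_{i\in[l]}$ of length $(l+s')^{O(1)}$ such that, for every $z$, the selected keys $(\key_{i,z_i})_i$ always determine $\Phi(z)$, and their distribution depends only on $\Phi(z)$.
\end{fact}

\subsubsection{Pools.}
A \emph{pool} is specified by a finite field $\K$ with $\lambda\le\log|\K|\le\lambda^{O(1)}$, a \emph{capacity} $N$ with $1\le N\le n\lambda^{O(1)}$, and a set $E\subseteq\K$ of size at most $N\lambda^{O(1)}$. Each party may \emph{throw} a small number of \emph{tokens} $\xi\in E$, and may make a \emph{deposit} $(a,b)\in\K^2$.

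Let $\xi_1,\dots,\xi_{N'}$ be all the tokens and let $(A,B)$ be the sum of the deposits. Let $\mult(\xi)$ count the tokens equal to $\xi$. Put $\ell=\lambda^3$ and $N^*=\sum_{\xi\in E}\min\{\mult(\xi),\ell\}$.

\begin{lemma}\label{lem:pool}
Each throw and each deposit can be implemented by sending a small number of bits, so that the following holds for any fixed tokens and deposits.
\begin{enumerate}[(a)]
\item The messages always determine the multiset of tokens. If $N'\le N$, they also determine $B-A\sum_i\xi_i$.
\item The messages can be simulated with negligible error from the multiset of tokens, the number of deposits, and
\[
\begin{cases}
\text{nothing else}&\text{if }N^*>N,\\
B-A\sum_i\xi_i&\text{if }N^*=N'=N,\\
(A,B)&\text{otherwise.}
\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $Q=\sum_{j\le N}q_jX^j$, let $Q^{[c]}=\sum_j\binom jcq_jX^{j-c}$ be its $c$-th Hasse derivative. Recall that $(X-\xi)^u$ divides $Q$ if and only if $Q^{[c]}(\xi)=0$ for all $c<u$. By Fact~\ref{fact:eval}, a linear circuit with inputs $q_0,\dots,q_N$ and $\gamma\le N\lambda^{O(1)}$ gates computes $Q^{[c]}(\xi)$ for all $\xi\in E$ and $0\le c<\ell$.

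The \emph{wires} are the inputs and gates of this circuit, together with $c$ extra wires $z_{\xi,c,0},\dots,z_{\xi,c,c-1}$ for each pair $(\xi,c)$. Let $z_{\xi,c,c}$ denote the circuit wire that computes $Q^{[c]}(\xi)$. We work with vectors over $\K$ indexed by wires, and write $[v]$ for the unit vector of wire $v$.

\emph{Implementation.} To \emph{add} a value to a wire, a party sends it by split and mix over $\K$, tagged with the name of the wire. By Fact~\ref{fact:mix}(a), a small number of shares gives $\lambda$-security for every possible number of contributions. To deposit $(a,b)$, add $a$ to $q_{N-1}$ and $b$ to $q_N$.

To throw $\xi$, choose a uniform $\beta\in\K$ and $\lceil\lambda\gamma/N\rceil$ independent uniform gates. Send $\xi$, $\beta$ and the list of gates as one message, the \emph{label}. The label defines the \emph{noise vectors}
\[
[v]-c_1[u_1]-c_2[u_2]\quad\text{for each listed gate }v=c_1u_1+c_2u_2,
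\]
\[
\sum_{j=0}^c\beta^j\,[z_{\xi,c,j}]\quad\text{for each }0\le c<\ell.
\]
Take a uniformly random linear combination of them. For each wire named in these expressions, add the corresponding coordinate of the combination to that wire. Only a small number of wires are involved.

Given the labels, the vector of wire sums is uniform on the coset $A[q_{N-1}]+B[q_N]+\cN$, where $\cN$ is the span of all noise vectors.

\emph{Proof of (a).} The labels contain the tokens. Suppose that $N'\le N$, and let $Q=X^{N-N'}\prod_i(X-\xi_i)$. Define a vector $y$ on the circuit wires by running the circuit on $Q$. It is orthogonal to all gate vectors.

Extend $y$ to the extra wires of $(\xi,c)$ as follows. If $\mult(\xi)>c$, then $Q^{[c]}(\xi)=0$, and we set them to zero. Otherwise there is a monic polynomial of degree $c$ that vanishes at the values $\beta$ of all tokens equal to $\xi$. We use its coefficients multiplied by $Q^{[c]}(\xi)$. Now $y\in\cN^\perp$, and $y$ is computable from the labels. Its inner product with the wire sums is $Aq_{N-1}+Bq_N=B-A\sum_i\xi_i$.

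\emph{Proof of (b).} The simulator samples the labels. It picks any $(A,B)$ consistent with its information and samples the wire sums from the resulting coset. The labels and the number of deposits determine the number of contributions to each wire. So the shares on each wire can be simulated from its sum with error $2^{-\lambda}$, which is negligible in total.

It remains to show that in the first two cases the coset does not depend on the simulator's choice. There $N'\ge N$. Except with negligible probability $\gamma e^{-\lambda}+(N')^2/|\K|$, every gate is listed and the values $\beta$ are distinct. Assume this, and let $y\in\cN^\perp$. By the gate vectors, $y$ is the computation of the circuit on some polynomial $Q$ of degree at most $N$.

For $c<\min\{\mult(\xi),\ell\}$, the polynomial $\sum_{j\le c}y(z_{\xi,c,j})X^j$ has more than $c$ roots. Its coefficient $Q^{[c]}(\xi)$ is therefore zero. Thus $Q$ is divisible by a polynomial of degree $N^*$. If $N^*>N$, then $Q=0$. If $N^*=N'=N$, then $Q$ is a scalar multiple of $\prod_i(X-\xi_i)$. In either case the simulator's information determines the inner product of $A[q_{N-1}]+B[q_N]$ with every $y\in\cN^\perp$, and hence determines the coset.
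\end{proof}

We use pools in two ways.

\subsubsection{Locks.}
A \emph{lock} is a pool with $|E|=N+1$, independent uniform tokens, and deposits of the form $(0,b)$. If $N'\le N$ the lock is \emph{open}, and $B$ can always be recovered. If $N'>N$ it is \emph{closed}. In that case, some value occurs more than $\ell$ times among the first $N+1$ tokens with probability at most $(N+1)/\ell!$, and otherwise $N^*>N$. So a closed lock can be simulated, with negligible error, from the numbers of tokens and deposits alone. Any lock can be simulated from these numbers and $B$.

\subsubsection{Transfers.}
A \emph{transfer} is specified by a prime $p\le\lambda$ and a number $\nu\le n$ of expected participants. Participant $i$ holds $u_i\in\F_p$. Some participants are \emph{garblers}, and each garbler also holds strings $(\key_v)_{v\in\F_p}$ of small length.

Let $t=\lambda^2$ and $N=\nu t$. Let $E$ be the smallest extension field of $\F_p$ with at least $N$ elements, so $|E|\le pN$. Let $\K$ be an extension of $E$ that is large enough for a pool and for encoding the strings. There is one pool for each $v\in\F_p$. In it, participant $i$ splits $u_i$ into $t$ fresh additive shares over $E$ and throws them as tokens. A garbler deposits $(a,\key_v+av)$ with a fresh uniform $a\in\K$. Other participants deposit $(0,0)$.

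\begin{lemma}\label{lem:transfer}
Suppose that exactly $\nu$ parties participate, and let $y=\sum_iu_i$. The messages can be simulated with negligible error from $y$ and the list of the garblers' strings $\key_y$. If there is exactly one garbler, the messages always determine $\key_y$.
\end{lemma}

\begin{proof}
In each pool $N'=N$ and the tokens add up to $y$. In pool $v$, the value $B-Ay$ is the sum over the garblers of $\key_v+a(v-y)$. For $v=y$ it is the sum of the strings $\key_y$, which proves the second claim by Lemma~\ref{lem:pool}(a). For $v\ne y$ it is independent and uniform, or zero if there is no garbler.

For each $j\in[t]$, the $j$-th shares of the participants are independent and uniform in $E$. Some value occurs more than $\lambda$ times among them with probability at most $|E|/\lambda!$. So except with negligible probability all multiplicities are at most $t\lambda=\ell$, and $N^*=N$. By Lemma~\ref{lem:pool}(b), it remains to simulate the multiset of tokens. This is a split and mix transcript with sum $y$, so Fact~\ref{fact:mix}(a) applies.
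\end{proof}

\subsubsection{The Protocol.}
Let $\Pi$ be the product of the primes $p\le\lambda$. By Chebyshev's estimate, $\Pi>2^{\lambda/10}>S$. Represent an element of $\Z_\Pi$ by its residues modulo these primes, each written in binary. Conversion from residues to binary has circuits of logarithmic depth~\cite{BCH86}. Hence
\[
\Phi(y,y',\rho)=F\big((y-y'+\rho)\bmod\Pi\big)
\]
has small formulas, where $F$ ignores any surplus high-order digits. The \emph{keys of a residue} are the keys of Fact~\ref{fact:garble} selected by its bits.

There are three roles, \emph{garbler}, \emph{masker} and \emph{plain}, with targets $n_1=1$, $n_2=\lambda$ and $n_3=n-\lambda-1$. The parties run $\lambda^2$ instances in parallel. In each instance, each party independently takes role $\tau$ with probability $n_\tau/n$. The instance is \emph{valid} if all three role counts equal their targets. The counts add up to $n$, so an invalid instance has one count above its target and another below.

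In a \emph{$(\tau,\le)$-lock} and in a \emph{$(\tau,<)$-lock}, each party of role $\tau$ throws two tokens and every party makes a deposit. The capacities are $2n_\tau$ and $2n_\tau-1$ respectively. So the first lock is open exactly when the count of role $\tau$ is at most $n_\tau$, and the second exactly when it is less than $n_\tau$. All locks are over a prime field $\F_P$ specified in Step~4. An instance runs as follows.

\begin{enumerate}
\item Each masker $i$ draws a uniform $r_i\in\Z_\Pi$, and the other parties set $r_i=0$. Each garbler draws a uniform $\rho\in\Z_\Pi$ and, independently, keys for $\Phi$.
\item For each prime $p\le\lambda$, all parties run a transfer with $\nu=n$ and $u_i=\varphi(x_i)+r_i\bmod p$. A garbler's string $\key_v$ consists of its keys of the residue $y\equiv v\pmod p$.
\item For each prime $p\le\lambda$, the maskers and garblers compute their messages in a transfer with $\nu=\lambda+1$. A masker uses $r_i\bmod p$. A garbler uses $\rho\bmod p$ and its keys of the residues of $y'$. Each garbler also prepares one message containing the keys selected by $\rho$. These \emph{inner messages} are not sent.
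\item Let $M$ be a small bound on the number of inner messages in a valid instance. Encode inner messages as nonzero elements of $\F_P$, where $P>\max\{M,2^\lambda\}$ is a sufficiently large prime with $\log P$ small. For each $j\in[M]$, each party adds up the $j$-th powers of its inner messages, if any, and splits the result into three additive shares. It deposits share $\tau$ in a $(\tau,\le)$-lock reserved for $j$.
\item Each party splits $\varphi(x_i)\in\F_P$ into $\lambda^2$ additive shares, once for the whole protocol. It deposits this instance's share in each of three locks, a $(\tau,<)$-lock for every $\tau$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Each party sends a small number of bits in the worst case. Dummy messages can be added if a fixed number of messages is wanted. In an instance, write $y=S+\sum_ir_i$. In a valid instance, also write $y'=\rho+\sum_ir_i$, so that $\Phi(y,y',\rho)=F(S)$.

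\emph{Correctness.} The analyzer reads the role counts from the numbers of tokens in the locks. Suppose that some instance is valid. All its locks from Step~4 are open, and give the first $M$ power sums of the inner messages. Since $P>M$, Newton's identities determine the multiset of inner messages. By Lemma~\ref{lem:transfer}, the analyzer obtains the keys selected by $(y,y',\rho)$, and hence $F(S)$.

If no instance is valid, every instance has an open lock in Step~5. The analyzer adds up the contents, one per instance, and obtains $S$ itself. So the error is zero.

\emph{Security.} An instance has exactly one garbler with probability at least $1/e$. Given this, the number of maskers is binomial with mean and mode $\lambda$ and variance at most $\lambda$. So the instance is valid with probability $\Omega(\lambda^{-1/2})$. It has no masker with probability at most $e^{-\lambda}$. Thus, except with negligible probability, some instance is valid and every instance has a masker.

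The roles do not depend on the input. Fix roles with these two properties. We simulate the transcript from the roles and $F(S)$, replacing a small number of locks and transfers by their simulations.

Step~5 uses its own randomness. The totals deposited in the different instances are uniform subject to adding up to $S$. All three locks of a valid instance are closed. So the totals in the invalid instances, which are all the simulator needs, are independent and uniform.

Steps 1--4 are independent across instances. In an invalid instance, there is a role $\tau$ whose locks in Step~4 are all closed. The totals in the other locks of that step are uniform and independent of everything in Steps 1--3. By Lemma~\ref{lem:transfer}, Step~2 can be simulated from $y$ and freshly sampled keys. Finally, $y$ is uniform because there is a masker.

In a valid instance, Step~4 can be simulated from the multiset of inner messages. By Lemma~\ref{lem:transfer}, this multiset and Step~2 can be simulated from $y$, $y'$ and the keys selected by $(y,y',\rho)$. The pair $(y,y')$ is uniform in $\Z_\Pi^2$ for every $S$. Given $(y,y',\rho)$, the distribution of the selected keys depends only on $F(S)$, by Fact~\ref{fact:garble}.

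The transcript is therefore within negligible distance of a distribution that depends only on $F(S)$. The triangle inequality gives $\sigma$-security.
\end{proof}

\section{Conclusion and Open Questions}

The constant message complexity found in~\cite{GMPV20,BBGN20} is special to aggregation. Over a fixed alphabet and with inverse-polynomial error, $o(\log n)$ messages compute only group sums on typical inputs. Other functions appear at $\Theta(\log n)$ messages, and polylogarithmically many messages allow any post-processing of the sum by small formulas.

Several questions remain. We do not know whether $O(\log n)$ messages suffice for majority. Our lower bound is $\Omega(\log\min\{n,1/\delta\})$, and it would be interesting to obtain a bound that grows with $n$ when $\delta$ is a fixed constant. The cancellation lemma needs many parties with the same encoder, so it does not cover encoders that depend on the party's index. Finally, our protocols are analyzed against the analyzer alone, and we leave open the cost of tolerating parties that collude with it.

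\appendix

\section{Proofs of Two Elementary Facts}

\begin{proof}[Proof of Fact~\ref{fact:finite}]
Take a maximal linearly independent set of generators of $\Lambda$, and extend it to a basis of $\mathbb{Q}^k$ by unit vectors $e_i$, $i\in Y$. Let $M=k!\,n^k+1$ and $\Lambda'=\Lambda+\sum_{i\in Y}M\Z e_i$. The determinant of the basis is a nonzero integer of absolute value less than $M$. So $\Lambda'$ has index at most $M^{k+1}$.

Let $v\in\Lambda'\cap[-n,n]^k$, and write $v=v_0+\sum_{i\in Y}Mz_ie_i$ with $v_0\in\Lambda$ and $z_i\in\Z$. The coordinate of $v$ along $e_i$ in our basis is $Mz_i$. By Cramer's rule it has absolute value less than $M$. Hence all $z_i$ vanish and $v\in\Lambda$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:factorial}]
The sequence $\psi(s)=\log s!-\frac sn\log n!$ is convex and vanishes at $0$ and $n$. Let $u=\lfloor n/2\rfloor$. Since $\binom{2u}u\ge2^u$,
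\[
(n!)^{1/n}\ge((2u)!)^{1/(2u)}\ge\sqrt2\,(u!)^{1/u},
\]
and so $\psi(u)\le-u/2$. By convexity, $\psi(s)\le-s/2$ for $s\le u$. For $s\ge u$, convexity and $n-u\le2u$ give $\psi(s)\le-\frac{n-s}{n-u}\cdot\frac u2\le-\frac{n-s}4$.
\end{proof}

\end{document}
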